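# Lookup Tables for Constrained Binary Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal strategy for a binary decision problem with $d$ constraints depends on the input only through $d$ real-valued ratios. We ask how much of this information must be kept when the constraint levels are not known in advance. We prove that every instance space can be divided into at most $(C/\varepsilon)^{d/2}$ cells so that, for all constraint levels, a lookup table on the cells solves the problem within $\varepsilon$. The constant $C$ is absolute, and nothing is assumed about the distributions. A matching lower bound holds even for randomized encoders. For two constraints, $\Theta(1/\varepsilon)$ cells are necessary and sufficient in the worst case, whereas rounding the two ratios may require $\Omega(1/\varepsilon^2)$. The same cells serve decision problems with any number of actions. This determines, up to an absolute factor, the worst-case Le Cam deficiency caused by quantizing an experiment with finitely many states.

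## 1 Introduction

Constrained binary decision making (BDM) asks for an acceptance rule that minimizes one integral subject to bounds on others. Průša and Franc [13] showed that one such problem, given by three functions $R,p,q$, covers Neyman–Pearson detection, selective classification, and selective classification in the presence of out-of-distribution data (SCOD) [17]. As in the generalized Neyman–Pearson lemma [6], the solution uses only the ratios $R/p$ and $q/p$. How they are combined depends on the constraint levels.

The framework of [13] admits an arbitrary instance space, and it becomes an ordinary linear program when the space is finite. This suggests a question. *How large must a finite space be to replace an arbitrary one, for all constraint levels at once?* Equivalently, how many bits must be recorded about an input if the operating point will be chosen later?

With $d$ constraints, rounding the ratios gives error $\varepsilon$ with about $\varepsilon^{-d}$ cells. We know of no better exponent in the literature that is valid for general $d$, arbitrary distributions and all decision problems simultaneously.

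The exponent $d/2$ is known for narrower goals. It suffices for one decision problem fixed in advance, by polytope approximation [7, 11]. It also suffices for integrating smooth functions [12] and for preserving mutual information [2, 8]. The last result controls all decision problems through Pinsker's inequality, but the square root in that inequality brings the exponent back to $d$. The geometry of the cells is studied in [15, 16].

Another related line of work approximates zonoids, such as the set of attainable values of the integrals, by sums of few segments [10, 14]. Those segments need not come from a partition of the inputs, so they do not define strategies. The partitions used in [10] control crossings by hyperplanes, which suits two actions and fixed $d$. They do not address more actions, and their constants depend on $d$.

In this paper, we show that one partition with $(C/\varepsilon)^{d/2}$ cells serves every strategy, with $C$ independent of $d$, and that this is optimal up to the value of $C$. Section 2 defines the problem and examines two simple encoders. Section 3 presents the main result, and Section 4 applies it to the tasks of [13].

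## 2 Examples of encoders

Let $p_0,\dots,p_d$, $d\ge1$, be probability densities on a measure space $\mathcal X$. A strategy is a measurable function $c:\mathcal X\to[0,1]$, and we write $F_i(c)=\int_{\mathcal X}p_i(x)c(x)\,dx$. We consider the problem

$$V(\delta,\sigma)=\min_c F_1(c)\quad\text{s.t.}\quad F_0(c)\ge\delta,\qquad F_i(c)\le\sigma_i,\quad i=2,\dots,d. \tag{1}$$

If (1) is feasible, the minimum is attained by weak-\* compactness. Otherwise we set $V=\infty$. For $d=2$ and $(p_0,p_1,p_2)=(p,R,q)$, this is problem (17) of [13], and larger $d$ gives its extension (23). Normalizing the functions only fixes the units in which errors are measured.

An *encoder* assigns to each input, possibly at random, a code $L\in\{1,\dots,K\}$. A *table* $\tau\in[0,1]^K$ then defines the strategy $c(x)=\mathbb E[\tau_L\mid x]$. We call the encoder *$\varepsilon$-faithful* if, for every feasible $(\delta,\sigma)$, some table defines a strategy $c$ with

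$$F_0(c)\ge\delta-\varepsilon,\qquad F_1(c)\le V(\delta,\sigma)+\varepsilon,\qquad F_i(c)\le\sigma_i+\varepsilon\quad(i\ge2).$$

The encoder may depend on the densities, but not on $(\delta,\sigma)$. Let $K^*(d,\varepsilon)$ be the least $K$ such that every instance has an $\varepsilon$-faithful encoder with $K$ codes.

### 2.1 Recording the decision

If $(\delta,\sigma)$ is known, two codes suffice, since the encoder can record the decision of an optimal strategy. The difficulty lies entirely in serving all constraint levels with one encoder.

### 2.2 Rounding the scores

For $d=2$, it is natural to divide the ranges of $r=p_1/p_0$ and $g=p_2/p_0$ into intervals and to record the two intervals. This can be expensive even if the intervals are adapted to the instance.

**Proposition 1.** *For every $0<\varepsilon\le1/32$, there is an instance on which each $\varepsilon$-faithful encoder of this form has at least $(128\varepsilon)^{-2}$ cells of positive probability.*

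*Proof.* Put $\eta=16\varepsilon$ and let $p_0$ be an equal mixture of two components. In the first, $(r,g)$ is uniform on $[0,2]^2$. In the second, $(u,s)$ is uniform on $[0,1]\times\{-1,1\}$ and

$$r=\tfrac12+u+\eta s,\qquad g=\tfrac32-u+\eta s .$$

Both ratios have mean one, so $p_1=rp_0$ and $p_2=gp_0$ are probability densities.

Let $c=\mathbf 1[r+g<2]$. Faithfulness at the levels $(F_0(c),F_2(c))$ gives a table strategy $c'$ with $\mathbb E_{p_0}[(2-r-g)(c-c')]\le4\varepsilon$. The integrand is non-negative. Keeping only the second component, we obtain

$$\int_0^1\bigl(1-c'(u,-1)\bigr)\,du+\int_0^1c'(u,1)\,du\le\tfrac12. \tag{2}$$

Suppose that $k$ intervals for $r$ meet $[0,2]$ in positive length. The inputs $(u,-1)$ and $(u+2\eta,1)$ have the same $g$, and their values of $r$ differ by $4\eta$. Hence they share a cell for a set of $u$ of measure at least $1-2\eta-4\eta(k-1)$. For each such pair, the two integrands in (2) add up to one. Thus $k\ge1/(8\eta)$.

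The same bound holds for $g$ by symmetry. The first component gives positive probability to every product of these intervals. $\square$

## 3 Main result

We write $\|\cdot\|_{\rm TV}=\frac12\|\cdot\|_1$.

**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $d\ge1$, every $\varepsilon\in(0,1]$ and all probability densities $p_0,\dots,p_d$, there exist a measurable partition $S_1,\dots,S_K$ of $\mathcal X$ with $K\le(C/\varepsilon)^{d/2}$ and probability densities $\rho_1,\dots,\rho_K$ such that*

$$\Bigl\|\,p_i-\sum_{l=1}^K\Bigl(\int_{S_l}p_i\Bigr)\rho_l\,\Bigr\|_{\rm TV}\le\varepsilon,\qquad i=0,\dots,d. \tag{3}$$

Informally, we may keep only the index $l$ of the cell containing the input, and later draw a substitute input from $\rho_l$. Whichever density generated the original input, the substitute has almost the same distribution. In Le Cam's terminology [9], the cell index has deficiency at most $\varepsilon$, measured in total variation.

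The next theorem shows that the number of cells cannot be reduced, even if only problem (1) has to be solved.

**Theorem 2.** *For every $d\ge1$ and $\varepsilon\in(0,1]$,*

$$\Bigl(\frac1{4\pi e\,\varepsilon}\Bigr)^{d/2}\le K^*(d,\varepsilon)\le\Bigl(\frac C\varepsilon\Bigr)^{d/2}.$$

*Proof.* Given a strategy $c$, let $\hat c$ take the value $\int c\rho_l$ on $S_l$. By (3),

$$|F_i(\hat c)-F_i(c)|\le\varepsilon,\qquad i=0,\dots,d. \tag{4}$$

Applying this to optimal strategies proves the upper bound.

For the lower bound, take $\mathcal X=[0,1]^d$, $p_0=1$ and $p_i(x)=2x_i$ for $i\ge1$. Let $x$ be uniform, let $L$ be its code under an $\varepsilon$-faithful encoder, and put $\bar x=\mathbb E[x\mid L]$.

Fix $i\ge1$ and $\lambda\in[0,1]$, and use the constraint levels attained by $c=\mathbf 1[x_i<\lambda]$. Some table $\tau$ defines a strategy $c'$ with $F_0(c')\ge F_0(c)-\varepsilon$ and $F_i(c')\le F_i(c)+\varepsilon$. Therefore

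$$\mathbb E(\lambda-\bar x_i)_+\ \ge\ \mathbb E[(\lambda-x_i)\tau_L]\ \ge\ \mathbb E(\lambda-x_i)_+-(\lambda+\tfrac12)\varepsilon .$$

Integrating over $\lambda\in[0,1]$ gives

$$\mathbb E(x_i-\bar x_i)^2=\mathbb E(1-x_i)^2-\mathbb E(1-\bar x_i)^2\le2\varepsilon .$$

We finish with Shannon's rate-distortion argument. The differential entropy $\mathsf h(x)$ is zero, and the Gaussian maximizes entropy for a given variance. Hence

$$\ln K\ge I(x;L)=-\mathsf h(x\mid L)\ge-\sum_{i=1}^d\mathsf h(x_i-\bar x_i)\ge-\frac d2\ln(4\pi e\varepsilon).\qquad\square$$

**The number of bits.** The optimal code has $\frac d2\log_2(1/\varepsilon)+O(d)$ bits. Equivalently, the worst-case deficiency of the best $K$-valued statistic is $\Theta(K^{-2/d})$, with constants independent of both $K$ and $d$.

**Proof technique.** For one decision problem, the loss caused by merging inputs is the gap in Jensen's inequality for a convex function. A polyhedral approximation of this function gives a good partition for that problem. Mixtures of convex functions are convex, so a minimax argument yields a *random* partition that is good in expectation for every problem.

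We cannot afford to record which partition was drawn. Instead, we sample single cells from independent copies of it and control all convex functions together by a multiscale union bound. This works for $d\ge3$, and for $d\le2$ we construct the cells explicitly. The proof is in Appendix A.

**Limitations.** The cells depend on the densities, which we assume to be known. For $d\ge3$, we give no efficient construction. We have not determined the best value of $C$.

## 4 General tasks

Fix the partition from Theorem 1.

**Problem 1: The generic BDM problem.** Restricting (1) to tables gives a linear program with $K$ variables, whose solutions are strategies on the original space. By (4), its value $\hat V$ satisfies

$$V(\delta,\sigma)\le\hat V(\delta,\sigma)\le V(\delta+\varepsilon,\sigma-\varepsilon\mathbf 1)+\varepsilon$$

for all $(\delta,\sigma)$. In this form, the constraints are met exactly.

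**Problem 2: SCOD.** Let $p_0$ and $p_2$ be the in-distribution and out-of-distribution densities. Let $p_1=R/\bar R$, where $R$ is $p_0$ times the conditional risk of the classifier and $\bar R=\int R>0$. Then $\mathrm{tpr}=F_0$, $\mathrm{fpr}=F_2$, and the selective risk is $\mathrm R^S=\bar RF_1/F_0$. If $\mathrm{tpr}(c)\ge\delta\ge2\varepsilon$, then (4) gives

$$|\mathrm R^S(\hat c)-\mathrm R^S(c)|\le\frac{2\varepsilon}{\delta}\bigl(\bar R+\mathrm R^S(c)\bigr).$$

The ratio $F_2/F_0$, which determines precision, obeys the analogous bound with $\bar R$ replaced by $1$. Thus the same $O(1/\varepsilon)$ cells serve the cost-based, TPR-FPR and precision-recall formulations of [13].

**Problem 3: Choosing the classifier later.** Apply Theorem 1 to the class-conditional densities of a finite label set $\mathcal Y$ and the out-of-distribution density, so that $d=|\mathcal Y|$. Any selective classifier can be run on the substitute input. Under each of these densities, the distribution of its output changes by at most $\varepsilon$ in total variation. Hence $(C/\varepsilon)^{|\mathcal Y|/2}$ cells suffice even if the class priors, the $[0,1]$-valued loss and the classifier are chosen after encoding.

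## 5 Conclusion

We determined how large a finite instance space must be to replace an arbitrary one in constrained binary decision making. With $d$ constraints, the answer is $(\Theta(1)/\varepsilon)^{d/2}$ cells, uniformly in $d$ and $\varepsilon$. In the worst case, serving all decision problems costs only $O(d)$ more bits than serving the binary ones.

## A Appendix (proof of Theorem 1)

Put $n=d+1$, $B=[-1,1]^n$ and $t_j=2^{-j}$. For a nonempty compact convex $A\subset\mathbb R^n$, let $\varphi_A(u)=\max_{a\in A}a\cdot u$. Two such sets $A,H$ are *$t$-close* if $A\subseteq H+tB$ and $H\subseteq A+tB$. Equivalently, $|\varphi_A(u)-\varphi_H(u)|\le t\|u\|_1$ for all $u$.

We use the following published result.

**Covering theorem** (Arya, da Fonseca and Mount [1]). *There is an absolute constant $C_0$ such that the following holds for $n\ge2$ and $t\in(0,1]$. Every convex body $G\subset\mathbb R^n$ with centroid at the origin is covered by at most $C_0^n\,t^{-(n-1)/2}$ sets $y+D$, where each $D$ is an origin-symmetric convex body and $y+2D\subseteq(1+t)G$.*

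The next lemma is a form of Bronshtein's entropy bound [4] with a constant independent of the dimension. Vertex bounds of this order are due to [11].

**Lemma 1.** *There is an absolute constant $C_1\ge1$ such that, for every $d\ge3$, there are finite families $\mathcal N_0,\mathcal N_1,\dots$ of polytopes in $\mathbb R^n$ with these properties:*

1. *Every nonempty compact convex $A\subseteq[0,1]^n$ is $t_j$-close to a member of $\mathcal N_j$.*
2. *$|\mathcal N_0|=1$. For $j\ge1$, both $\ln|\mathcal N_j|$ and the number of vertices of each member of $\mathcal N_j$ are at most $(C_1/t_j)^{d/2}$.*

*Proof.* Let $\mathcal N_0=\{[0,1]^n\}$. At each level $j$, we retain only the members that are $t_j$-close to some convex subset of $[0,1]^n$.

Fix $H\in\mathcal N_j$, and put $t=t_j$ and $G=H+tB\subseteq[-2,3]^n$. Expanding $G$ about its centroid by the factor $1+t/5$ gives a subset of $G+tB$. Hence $G$ is covered by at most $C_0^n(5/t)^{d/2}$ sets $y+D$ with $y+2D\subseteq G+tB$. Note that $a+D\subseteq G+tB$ for every $a\in y+D$.

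By the usual volume argument, each $y+D$ is covered by $13^n$ translates of $D/6$. Let $Y_H$ be the set of centers of all these translates. For every $a\in G$, there is then a point $y(a)\in Y_H$ with $a\pm6(a-y(a))\in G+tB$.

Suppose that $A$ is $t$-close to $H$. Then $A\subseteq G$ and $G+tB\subseteq A+3tB$. For all $a\in A$ and $u\in\mathbb R^n$, it follows that

$$|u\cdot(a-y(a))|\le\tfrac16\bigl(\varphi_A(u)-u\cdot a\bigr)+\tfrac t2\|u\|_1 .$$

Thus $u\cdot y(a)\le\varphi_A(u)+\frac t2\|u\|_1$ for every $a\in A$. If $a$ maximizes $u\cdot a$ over $A$, we also have $u\cdot y(a)\ge\varphi_A(u)-\frac t2\|u\|_1$. So $A$ is $t/2$-close to $\operatorname{conv}\{y(a):a\in A\}$.

We can therefore form $\mathcal N_{j+1}$ from the convex hulls of the nonempty subsets of the sets $Y_H$, $H\in\mathcal N_j$. The vertex counts and the increment $\ln|\mathcal N_{j+1}|-\ln|\mathcal N_j|$ are at most $(13C_0)^n(5/t_j)^{d/2}$. Summing the geometric series and using $n\le2d$ completes the proof. $\square$

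*Proof of Theorem 1.* We first reduce to a finite space. Put $m=\sum_ip_i$ and, where $m>0$, let $z=(p_0,\dots,p_d)/m$. Divide the probability simplex into finitely many Borel sets of $\ell_\infty$-diameter at most $\varepsilon/n$, and let $T$ range over their preimages under $z$. Sets of zero $m$-measure can be discarded and added to any cell at the end.

Let $m_T$ be the probability density proportional to $m\mathbf 1_T$. Then

$$\Bigl|p_i-\sum_T\Bigl(\int_Tp_i\Bigr)m_T\Bigr|\le\frac\varepsilon n\,m$$

almost everywhere, so this replacement costs at most $\varepsilon/2$ in total variation. It suffices to prove (3) with error $\varepsilon/2$ on the finite space whose points are the sets $T$. A reconstructed point $T$ is then replaced by a draw from $m_T$.

From now on, $\mathcal X$ is finite. Let $v(x)=(p_0(x),\dots,p_d(x))$, $v(S)=\sum_{x\in S}v(x)$ and $M(S)=\|v(S)\|_1$. We call $M(S)$ the *mass* of $S$. The *gap* of a nonempty compact convex set $A$ on $S\subseteq\mathcal X$ is

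$$\Gamma_A(S)=\sum_{x\in S}\varphi_A(v(x))-\varphi_A(v(S)).$$

Since $\varphi_A$ is subadditive, $\Gamma_A$ is non-negative and superadditive on disjoint sets. Consequently, shrinking or splitting cells cannot increase their total gap.

Let $\mathcal A$ consist of all nonempty compact convex sets contained in a box $\prod_i[0,\alpha_i]$ with $\sum_i\alpha_i\le1$. This family is closed under Minkowski convex combinations, and $\Gamma_A$ is affine with respect to them.

**Claim 1.1.** *If a partition satisfies $\sum_l\Gamma_A(S_l)\le\eta$ for every $A\in\mathcal A$, then (3) holds with error $\eta$ for suitable $\rho_l$.*

*Proof of the claim.* This is Le Cam's randomization argument [9]. Let $y:\mathcal X\to[0,\infty)^n$ range over the compact convex set defined by $\sum_i\max_xy_i(x)\le1$. Put

$$\Phi(\rho,y)=\sum_xy(x)\cdot\Bigl(v(x)-\sum_l\rho_l(x)v(S_l)\Bigr).$$

The maximum of $\Phi$ over $y$ is the largest of the errors in (3).

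For fixed $y$, the set $A=\operatorname{conv}\{y(x):x\in\mathcal X\}$ belongs to $\mathcal A$. Concentrating each $\rho_l$ at a maximizer of $y(x)\cdot v(S_l)$ gives $\Phi\le\sum_l\Gamma_A(S_l)\le\eta$. The minimax theorem proves the claim. ■

For $d\le2$, we locate each $x$ at the point $\zeta(x)=(p_1(x),\dots,p_d(x))/M(\{x\})\in[0,1]^d$. For $A\in\mathcal A$, define $f(\zeta)=\varphi_A(1-\sum_i\zeta_i,\zeta)$ on $\mathbb R^d$. This function is convex, and its partial derivatives lie in $[-1,1]$.

The quantity $\Gamma_A(S)$ equals $M(S)$ times the Jensen gap of $f$ under the normalized mass on $S$. Hence, if $\ell$ is affine,

$$0\le f-\ell\le b\ \text{ on a convex set containing }\zeta(S)\quad\Longrightarrow\quad\Gamma_A(S)\le b\,M(S). \tag{5}$$

When bounding these Jensen gaps, we may assume that $f$ is smooth. Indeed, mollification preserves convexity and the derivative bounds, and it converges uniformly.

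**Claim 1.2.** *Let $d=1$. For every integer $k\ge1$, some partition into at most $4k$ cells has total gap at most $4/k^2$ for every $A\in\mathcal A$.*

*Proof of the claim.* Cut $[0,1]$ at the multiples of $1/k$ and at the mass quantiles of orders $1/k,\dots,(k-1)/k$. Each cut point forms a cell of zero gap. Each remaining open interval $(a,b)$ has length at most $1/k$ and mass at most $2/k$. Applying (5) to a tangent of $f$ bounds its gap by $2(f'(b)-f'(a))/k^2$. These differences of derivatives add up to at most $2$. ■

**Claim 1.3.** *Let $d=2$. For every power of two $k\ge2$, some partition into at most $33k$ cells has total gap at most $600/k$ for every $A\in\mathcal A$.*

*Proof of the claim.* We use adaptive dyadic partitions and rings in the manner of [3, 5].

First we show that, on every axis-parallel square $Q$, some tangent plane $\ell$ of $f$ satisfies

$$0\le f-\ell\le\tfrac32\int_Q\Delta f. \tag{6}$$

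Let $s$ be the side of $Q$. By averaging, choose $(a_0,b_0)\in Q$ such that $\int f_{11}(a,b_0)\,da\le s^{-1}\int_Qf_{11}$ and $\int f_{22}(a_0,b)\,db\le s^{-1}\int_Qf_{22}$, where the line integrals run across $Q$. We have

$$f(a,b)=f(a,b_0)+f(a_0,b)-f(a_0,b_0)+\int_{a_0}^a\!\int_{b_0}^bf_{12}.$$

The first two terms exceed their tangents at $(a_0,b_0)$ by at most $\int_Qf_{11}$ and $\int_Qf_{22}$, respectively. Convexity gives $|f_{12}|\le\Delta f/2$, which proves (6). The derivative bounds also give $\int_{[0,1]^2}\Delta f\le4$.

Now we construct the cells. Dyadic squares are taken half-open, except at the upper and right sides of $[0,1]^2$. Call a dyadic square *heavy* if its side is at least $1/k$ and its mass exceeds $3/k$.

The total mass is $3$, so the heavy squares form a tree with fewer than $k$ leaves. This tree decomposes into fewer than $2k$ chains $Q_1\supset\dots\supset Q_b$. In each chain, $Q_b$ is a leaf or a branching node, and every other member has exactly one heavy child.

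Each difference $Q_i\setminus Q_{i+1}$ has mass at most $9/k$. Along each chain, merge consecutive differences until their mass exceeds $3/k$, and then start a new group. This produces at most $3k$ *rings* $Q\setminus Q'$, each of mass at most $12/k$. The rest of the unit square consists of:

- at most $8k$ children of chain ends, each of mass at most $3/k$;
- at most $k$ heavy squares of side $1/k$.

Cut each ring into at most eight rectangles by extending the sides of $Q'$. Each rectangle lies in a square contained in the closure of the ring. To see this, rescale so that $Q=[0,1]^2$ and $Q'=[a,a+s]\times[b,b+s]$. The corner rectangle $[0,a]\times[0,b]$ lies in $[0,\max(a,b)]^2$. If $b>0$, then $b\ge s$ because $Q'$ is dyadic, so $[a,a+s]\times[0,b]$ lies in a square of side $b$ inside $[0,1]\times[0,b]$. The other rectangles are symmetric to these.

We have obtained at most $24k+8k+k=33k$ cells, independently of $A$. The squares associated with the first two kinds of cells overlap at most eight times, up to boundaries. By (5) and (6), these cells have total gap at most $\frac{12}k\cdot\frac32\cdot8\cdot4=576/k$. On a square of side $1/k$, (5) holds with $b=4/k$, so the last kind contributes at most $12/k$. ■

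For the next two claims, let $d\ge3$. We allow each $p_i$ to have total sum *at most* one. Fix $J\ge1$ and put

$$t=t_J,\qquad k=\bigl\lceil10^4n^3(C_1/t)^{d/2}\bigr\rceil .$$

Call a point *light* if its mass is at most $n/k$. Fewer than $k$ points are not light.

Let $\mathcal B$ be the set of vectors $\beta\in\mathbb R^n$ whose entries are positive multiples of $1/n$ with sum at most $2$. Then $|\mathcal B|=\binom{2n}n\le4^n$, and every $A\in\mathcal A$ lies in $\prod_i[0,\beta_i]$ for some $\beta\in\mathcal B$.

Write $w_\beta(S)=\beta\cdot v(S)$, and let $\mathcal N_j^\beta$ be the image of $\mathcal N_j$ under $\operatorname{diag}(\beta)$. For $A$ and $\beta$ as above, Lemma 1 gives $A_j\in\mathcal N_j^\beta$ with $|\varphi_A(u)-\varphi_{A_j}(u)|\le t_j\,\beta\cdot u$ for all $u\ge0$. Therefore, for every $S$,

$$0\le\Gamma_A(S)\le w_\beta(S),\qquad|\Gamma_A(S)-\Gamma_{A_j}(S)|\le2t_j\,w_\beta(S). \tag{7}$$

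**Claim 1.4.** *There is a random set $S$ of light points such that $M(S)\le2n/k$ always, each light point belongs to $S$ with probability $1/(2k)$, and $\mathbb E\,\Gamma_A(S)\le2t/k$ for every $A\in\mathcal A$.*

*Proof of the claim.* Given $A\in\mathcal A$, assign each $x$ to a vertex $a$ of $A_J$ maximizing $a\cdot v(x)$. This defines at most $k$ cells, and $\Gamma_{A_J}$ vanishes on each of them. By (7), their total gap for $A$ is at most $2t\,w_\beta(\mathcal X)\le4t$.

Associate with each $A\in\mathcal A$ the vector of its total gaps, indexed by the finitely many partitions into at most $k$ cells. These vectors form a convex set. We have just shown that it avoids the open convex set in which all coordinates exceed $4t$. A separating functional is non-negative. After normalization, it defines a random partition whose expected total gap is at most $4t$ for every $A\in\mathcal A$.

Remove the points that are not light. Split each cell greedily into pieces of mass in $(n/k,2n/k]$ and one remainder of mass at most $n/k$. This leaves at most $2k$ pieces and does not increase the total gap. Add empty pieces until there are exactly $2k$, and let $S$ be one of them, chosen uniformly. ■

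**Claim 1.5.** *There are at most $7k$ disjoint cells whose total gap is at most $600t$ for every $A\in\mathcal A$, and outside which each $p_i$ sums to at most $1/4$.*

*Proof of the claim.* Make each point that is not light a singleton cell, which has zero gap. Draw $N=6k$ independent copies $S_1,\dots,S_N$ of the set $S$ from Claim 1.4.

A light point remains uncovered with probability at most $e^{-3}<1/8$. Changing one $S_l$ changes the uncovered sum of $p_i$ by at most $2n/k$. By McDiarmid's inequality, the probability that this sum exceeds $1/4$ for some $i$ is at most

$$n\exp\bigl(-k/(768n^2)\bigr)<1/4 .$$

It remains to bound the gaps for all $A$ together. For every $\beta\in\mathcal B$, we have $w_\beta(S)\le\bar w:=4n/k$ and $\mathbb E\,w_\beta(S)\le1/k$. If $0\le Y\le\bar w$, then $\mathbb Ee^{Y/\bar w}\le\exp(2\mathbb EY/\bar w)$. Hence independent copies of $Y$ satisfy

$$\Pr\Bigl[\sum_{l=1}^NY_l>2N\,\mathbb EY+\bar ws\Bigr]\le e^{-s}. \tag{8}$$

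Put $s_j=\ln|\mathcal N_j|+j+2n+2$. For each $\beta\in\mathcal B$, apply (8) to $Y=w_\beta(S)$ with $s=s_0$. For each $\beta$, each $1\le j\le J$ and each $H\in\mathcal N_j^\beta$, apply it with $s=s_j$ to

$$Y=w_\beta(S)\,\mathbf 1\bigl[\Gamma_H(S)>3t_jw_\beta(S)\bigr].$$

The total failure probability is at most $4^ne^{-2n-2}\sum_{j\ge0}e^{-j}<1/4$. Fix a sample for which all these bounds and the coverage bounds hold.

Let $A\in\mathcal A$, with $\beta$ and $A_j$ as in (7). Write $w=w_\beta$, $\gamma=\Gamma_A/w$ and $\gamma_j=\Gamma_{A_j}/w$, where $0/0=0$. Since $0\le\gamma\le1$,

$$\gamma\le5t+10\sum_{j=1}^Jt_j\mathbf 1[\gamma>5t_j],\qquad\sum_{j=1}^Jt_j\mathbf 1[\gamma>t_j]\le2\gamma . \tag{9}$$

Moreover, (7) gives $\mathbf 1[\gamma>5t_j]\le\mathbf 1[\gamma_j>3t_j]\le\mathbf 1[\gamma>t_j]$. The chosen sample therefore satisfies

$$\sum_lw(S_l)\mathbf 1[\gamma(S_l)>5t_j]\le2N\,\mathbb E\bigl[w(S)\mathbf 1[\gamma(S)>t_j]\bigr]+\bar ws_j .$$

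It also satisfies $\sum_lw(S_l)\le12+\bar ws_0\le13$. Combining these bounds with (9), we obtain

$$\sum_l\Gamma_A(S_l)\le65t+40N\,\mathbb E\,\Gamma_A(S)+10\bar w\sum_{j=1}^Jt_js_j . \tag{10}$$

The middle term is at most $480t$ by Claim 1.4.

For the last term we use $d\ge3$. The numbers $t_j^{1-d/2}$ then grow by a factor of at least $\sqrt2$ at each step, and $t(C_1/t)^{d/2}\ge1$. Hence

$$\sum_{j=1}^Jt_js_j\le4t(C_1/t)^{d/2}+2n+4\le(2n+8)\,t\,(C_1/t)^{d/2}.$$

By the choice of $k$, the last term of (10) is at most $10t$. The total gap is thus at most $555t$.

Finally, replace each $S_l$ by $S_l\setminus\bigcup_{l'<l}S_{l'}$. This preserves the union and does not increase any gap. ■

To finish the case $d\ge3$, we repeat Claim 1.5 on the uncovered part. Treating a constant fraction of the mass in each round is an idea also used in [10].

In round $r=0,\dots,J-1$, apply the claim with $t=2^{r-J}$ to the functions $4^rp_i$ restricted to the uncovered set. By induction, each of these sums to at most one. In the original scale, the cells of round $r$ have total gap at most $600\cdot2^{-r-J}$. The set left after the last round becomes one cell, whose gap is at most $4^{-J}$.

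The resulting partition has total gap at most $1201\cdot2^{-J}$ for every $A\in\mathcal A$. Its number of cells is at most

$$1+\sum_{r=0}^{J-1}7\bigl\lceil10^4n^3(C_12^{J-r})^{d/2}\bigr\rceil\le(C_22^J)^{d/2}$$

for an absolute constant $C_2$.

Choose the smallest $J$ for which this gap bound is at most $\varepsilon/2$. For $d=1$ and $d=2$, choose $k$ in Claims 1.2 and 1.3 in the same way. In every case, the partition has at most $(C/\varepsilon)^{d/2}$ cells for an absolute constant $C$, and Claim 1.1 completes the proof. $\square$
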